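\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Robust Scale Estimators for Linear Mixed Models with Crossed Factors:\\ Optimal Rates and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite robust estimators for linear mixed models resist cellwise outliers, but they need independent replicates of one response vector. We consider a single data set with $N$ cells and a design of rank $q$, such as a sparse table with crossed factors. The errors are normal and some responses are contaminated. We ask whether the error variance can be estimated in polynomial time, with a relative error that is uniform in all the other parameters. Under the Independent Contamination Model the answer is yes for every design with $N\ge Cq\log^3N$. A convex program attains the minimax rate $\varepsilon+N^{-1/2}$ at any unknown contamination level $\varepsilon$ bounded away from $1/2$. When an adversary chooses the contaminated cells, the answer depends on the number of factors. For every additive two-factor design with $r=N-q$ residual degrees of freedom, a semidefinite estimator tolerates a constant multiple of $r$ outliers and is minimax up to a factor of order $\log(2N/r)$. Its breakdown point can be brought to $1/2$ as $N/q$ grows. If noisy sparse parities are pseudorandom, no polynomial time estimator has the first of these guarantees for three factors. With many factors, none has a bounded error at any positive contamination level, even when $N$ exceeds any fixed power of $q$. An exhaustive search attains the minimax rate on the same designs.
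\end{abstract}

\section{Introduction}

This paper studies when a linear mixed model with cellwise outliers can be fitted by a procedure that is both robust and computable. High breakdown estimators are available when the data are independent replicates of a vector with a structured covariance matrix; see \citet{copt} and \citet{lopuhaa}. These estimators protect against the replacement of whole vectors. \citet{alqallaf} introduced the Independent Contamination Model (ICM), in which single cells are replaced. For that model \citet{ay} proposed composite S- and $\tau$-estimators, built from pairs of cells, and obtained a breakdown point of at least about $1/4$ in every dimension.

That work leaves three questions open. First, many mixed models have no independent replicates. Customers crossed with products, or workers with firms, give one large table in which most cells are empty. Moment estimators for such tables were analyzed by \citet{gao}, and \citet{koller} gives a robust method that accepts crossed factors, but we know of no published high breakdown guarantee for them. Second, the composite estimators minimize a nonconvex function, and the algorithm used for them need not reach the minimum. Third, the ICM chooses the bad cells at random, whereas the breakdown point lets an adversary choose them. \citet{raymaekers} ask how the composite approach behaves under adversarial cellwise outliers.

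We address these questions for the error scale $\sigma$. This parameter enters every variance ratio, and residuals must be divided by it before they can be downweighted. It is also the parameter that pairs of cells cannot recover in a sparse table with large random effects. For normal errors and contaminated responses, we prove the following.
\begin{enumerate}
\item Under the ICM, $\sigma$ can be estimated in polynomial time at the minimax rate, at any contamination level bounded away from $1/2$. This holds for every design whose rank is at most a small multiple of $N/\log^3N$, where $N$ is the number of cells.
\item If an adversary chooses the cells, this is impossible on some of the same designs, however small the contamination level. The result assumes that noisy sparse parities are pseudorandom. So the two readings of cellwise contamination have the same minimax rate on these designs, but differ in what can be computed.
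\item Two additive crossed factors are an exception. On every such design, a polynomial time estimator resists adversarial cells at a rate within a logarithmic factor of the minimax rate. Under the same assumption, this guarantee fails for three factors.
\end{enumerate}

The closest earlier result to the first statement is due to \citet{chen}. They compute robust fitted values for arbitrary covariates when the outliers have random positions. With $q$ coefficients, fitted values have an error of order at least $\sigma\sqrt{q/N}$. Our bound for $\sigma$ has no such term. Other polynomial time methods, such as that of \citet{klivans}, allow adversarial positions but need moment conditions on the covariates that indicators of many levels do not satisfy. On the negative side, \citet{bernholt} shows that particular high breakdown estimators are hard to compute, and \citet{diakonikolas} give a statistical query barrier at accuracy of order $\sigma\varepsilon$ for Gaussian covariates. Our negative result covers all polynomial time estimators and every constant accuracy.

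Several ideas come from other areas. The leverage weights are those of \citet{cohen}, and the control of the $\ell_1$ norm on a random set follows \citet{talagrand}. The semidefinite program is that of angular synchronization \citep{singer}. Programs of this kind are known to refute random two-variable parity systems on arbitrary graphs \citep{abascal}. Periodic functions were used for robust scale estimation in error component models by \citet{markatou}. Replacing a parity by a polynomial of low degree is the key step of \citet{daniely} for halfspaces.

Section \ref{sec:model} gives the model and Section \ref{sec:est} defines the estimators. Section \ref{sec:rates} states their rates and breakdown properties, and Section \ref{sec:hard} the negative results. Section \ref{sec:other} treats the remaining variance components, Section \ref{sec:comp} the computation, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

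\section{Model and Notation}\label{sec:model}

The clean responses form one vector
\begin{equation}\label{model}
y^\circ=X\beta+\sum_{j=1}^J Z_j\zeta_j+\sigma g\in\R^N,
\end{equation}
where $g\sim N(0,I)$ and $\zeta_j\sim N(0,\sigma_j^2I)$ are independent. The matrices $X,Z_1,\dots,Z_J$ are known and rational, and $X$ contains an intercept. Let $W$ be the span of all their columns, $q=\dim W$, and $r=N-q$. We assume $N\ge3$ and $r\ge1$. In a \emph{$J$-factor design}, $X$ is the intercept alone and $Z_j$ is the indicator matrix of the levels of a factor. No balance is required, and combinations of levels may be absent or repeated.

We observe $y=y^\circ+o$, where $o$ vanishes outside a set $S$ of cells. The values of $o$ are arbitrary and may depend on all the other variables.

\begin{definition}
Under ICM$(\varepsilon)$ the events $\{i\in S\}$ have probability at most $\varepsilon$ and are independent of each other and of the variables in (\ref{model}). Under the Adversarial Cell Model ACM$(m)$ the only restriction is $|S|\le m$.
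\end{definition}

The loss is $\err(\widehat\sigma)=|\log(\widehat\sigma/\sigma)|$. Our upper bounds for it use only that $y^\circ-\sigma g\in W$. They therefore hold for all $\beta,\sigma_1,\dots,\sigma_J$, and remain true if any number of random effects are outliers. We fix a failure probability $\alpha\in(0,1/4)$ and a margin $\delta\in(0,1/2)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\delta$. \emph{Polynomial time} refers to randomized algorithms whose cost is polynomial in the size of the design and in $\log(2+\|y\|/\sigma)$.

A two-factor design is a bipartite multigraph, with levels as vertices and cells as edges. Suppose that it has no cycle of length at most $k$, which is possible with $N/q$ arbitrarily large. Then any $k$ rows of $(Z_1,Z_2)$ are linearly independent. Hence the laws of $k$ cells under two different values of $\sigma$ merge in total variation as $\sigma_1=\sigma_2\to\infty$. This is why we do not use marginals of a fixed order.

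\section{The Estimators}\label{sec:est}

\subsection{A convex estimator for arbitrary designs}\label{sec:convex}

Put $\kappa=100q/(\delta N)$ and suppose that $\kappa\le1$. Lemma \ref{lem:weights} deletes at most $\delta N/20$ cells and gives weights $\omega_i\in(0,1]$ to the remaining $M$ cells. At most $\delta N/50$ weights differ from $1$, and every leverage of the weighted design is at most $\kappa$. The responses are not used in this step. Let $z_i=\omega_iy_i$, let $V\subset\R^M$ be the span of the weighted design, and let $P$ be the orthogonal projection onto $V$.

The pilot $\widetilde\sigma_I$ is the median absolute residual from a least absolute deviations fit of $z$ in $V$. Next define
\[
F(z,s)=\min_{v\in V}\sum_{i=1}^M\sqrt{s^2+(z_i-v_i)^2},\qquad
A(s;z)=\frac{F(z,2s)-F(z,s)}{Ms}.
\]
Since $F$ is convex in $s$, the function $A$ is nondecreasing in $s$. Let $b=EA(1;u)$, where $u_i=\omega_ig_i$. The estimator $\widehat\sigma_I$ is the point of $[\widetilde\sigma_I/K_\delta,K_\delta\widetilde\sigma_I]$ nearest to
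\begin{equation}\label{convexscale}
\inf\{s>0:A(s;z)\ge b\}.
\end{equation}
The constant $K_\delta$ depends only on $\delta$ and is given by Lemmas \ref{lem:pilot1} and \ref{lem:pilot2}. This is a variant of Proposal 2 of \citet{huber}, calibrated to the design. A large outlier adds nearly the same amount to both values of $F$, so its size cancels in $A$.

\subsection{A semidefinite estimator for two factors}\label{sec:sdp}

We start with a general construction. Let $V\subset\R^M$ be a subspace and let $D:\R^M\to[0,2]$ satisfy the following conditions, for some $\lambda\ge1$ and $c_0\in(0,1]$.
\begin{description}
\item[A1] $D(0)=0$, and $D(z+v)=D(z)$ for all $v\in V$.
\item[A2] $|D(z)-D(z')|\le(2/M)\sum_i\min(1,\lambda|z_i-z_i'|)$.
\item[A3] $ED(tg)\ge c_0$ for all $t\ge1$, where $g\sim N(0,I_M)$.
\end{description}
With $h=\log(4\lambda/c_0)$, define
\begin{equation}\label{Dscale}
A_D(s;z)=\frac1{3h}\int_{-2h}^{h}D(e^tz/s)\,dt,\qquad
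\widehat\sigma_D=\sup\{s>0:A_D(s;z)\ge EA_D(1;g)\}.
\end{equation}

Now take a two-factor design, and write $i^+$ and $i^-$ for the two levels of cell $i$. Then $W$ consists of the vectors $(\pi_{i^+}-\pi_{i^-})_i$, where $\pi$ is a real function on the vertices. Merge one vertex from each connected component into a single vertex, which does not change $W$. Then repeat two operations for as long as possible: delete a vertex of degree one with its edge, and join two distinct edges that meet at a vertex of degree two. Both operations preserve the number $r$ of independent cycles. The final graph is a single loop or has all degrees at least three, so it has between $r$ and $3r$ edges.

Each edge $e$ of this graph represents a path of $\ell_e$ cells, with ends $e^+$ and $e^-$, and these paths share no cell. Let $(\Pi y)_e$ be the signed sum of $y$ along the path, divided by $\sqrt{\ell_e}$. Then $\Pi g$ is standard normal, and $m$ outliers affect at most $m$ coordinates of $\Pi y$. The map $\Pi$ is onto and
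\[
\Pi W=\big\{\big((\pi_{e^+}-\pi_{e^-})/\sqrt{\ell_e}\big)_e\big\}
\]
has codimension $r$. Hence $\ker\Pi\subset W$.

Discard the edges with $\ell_e>2N/r$, of which there are fewer than $r/2$. Let $z\in\R^M$ hold the remaining coordinates of $\Pi y$, and let $V$ be the corresponding image of $W$. Define
\begin{equation}\label{sdp}
D_2(z)=\min_{G}\frac1M\sum_e\Big\{1-\re\big(\exp(-\ii\sqrt{\ell_e}\,z_e)\,G_{e^+e^-}\big)\Big\},
\end{equation}
where $G$ ranges over the Hermitian positive semidefinite matrices with unit diagonal, indexed by the vertices. The estimator $\widehat\sigma_{\rm SD}$ is (\ref{Dscale}) with $D=D_2$, $\lambda=\sqrt{2N/r}$, and the absolute constant $c_0$ of Lemma \ref{lem:frust}. If $G$ were required to have rank one, (\ref{sdp}) would fit the two sets of effects with the bounded loss $1-\cos$. We use only the optimal value of the relaxation. No effect is fitted and no outlier is identified.

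To reach breakdown point $1/2$ we add a pilot, computed on the original bipartite graph. Let $H=\lceil400/\delta^2\rceil$, $p_j=2(H-j)/H^2$, and
\[
\Phi(t)=\sum_{j=1}^{H-1}p_j\max_G\frac1N\sum_{i=1}^N\re\big(e^{-\ii jty_i}G_{i^+i^-}\big).
\]
Let $1/\widetilde\sigma_{\rm SD}$ be the least $t\in\{2^k:k\in\mathbb Z\}$ with $\Phi(t)\le1/2$. Then $\widehat\sigma_{\rm SD}^{\,*}$ is the point of $[\widetilde\sigma_{\rm SD}/K_\delta,K_\delta\widetilde\sigma_{\rm SD}]$ nearest to $\widehat\sigma_{\rm SD}$.

\section{Breakdown Point and Rates}\label{sec:rates}

The first theorem allows any number of nested or crossed factors, random slopes and fixed covariates. It is proved in Appendix \ref{app:icm}.

\begin{theorem}\label{thm:icm}
Consider any design with $N\ge Cq\log^3N$. Under ICM$(\varepsilon)$ with $\varepsilon\le1/2-\delta$, with probability at least $1-\alpha$,
\[
\err(\widehat\sigma_I)\le C\big(\varepsilon+N^{-1/2}\big).
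\]
\end{theorem}

The estimator does not use $\varepsilon$. On clean data it is root-$N$ consistent, although the number of effects may be close to $N$. The next two theorems are proved in Appendix \ref{app:two}.

\begin{theorem}\label{thm:two}
Consider any two-factor design under ACM$(m)$. Each of the following holds with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] If $m+\sqrt r\le cr$, then
\[
\err(\widehat\sigma_{\rm SD})\le C\log\Big(\frac{2N}r\Big)\,\frac{m+\sqrt r}{r}.
\]
\item[(ii)] If $N\ge Cq$ and $m\le(1/2-\delta)N$, then $\err(\widehat\sigma_{\rm SD}^{\,*})\le C(m/N+N^{-1/2})$.
\end{enumerate}
\end{theorem}

No condition is placed on the connectivity of the table or on the number of cells per level. The following theorem shows how much of this could be improved with unlimited computing time.

\begin{theorem}\label{thm:lower}
In (i) and (ii), the bound holds for every estimator, with probability at least $2/5$, for some parameter values and some admissible contamination.
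\begin{enumerate}
\item[(i)] For every design, under ICM$(\varepsilon)$ with $\varepsilon\le1/2$, we have $\err(\widehat\sigma)\ge c(\varepsilon+N^{-1/2})$. If $\varepsilon=1/2$, any number can replace the right side.
\item[(ii)] For every two-factor design, under ACM$(m)$ with $m\le r$, we have $\err(\widehat\sigma)\ge c(m+\sqrt r)/r$. If $m\ge r/2$, any number can replace the right side.
\item[(iii)] Consider a two-factor design, or any design with $r\ge N/3$, under ACM$(m)$ with $m+\sqrt r\le cr$. An estimator based on exhaustive search satisfies $\err(\widehat\sigma)\le C(m+\sqrt r)/r$ with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Thus the rates and the limit $1/2$ in Theorems \ref{thm:icm} and \ref{thm:two}(ii) are optimal. In Theorem \ref{thm:two}(i), the number of outliers tolerated has the optimal order on every design, and so does the rate when $N/r$ is bounded.

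\section{Three or More Factors}\label{sec:hard}

Let $I_1,\dots,I_N$ be independent uniform ordered $K$-tuples of distinct elements of $\{1,\dots,n\}$. \emph{Planted labels} are $\chi_i=\nu_i\prod_{k\in I_i}s_k$, where $s$ is uniform on $\{-1,1\}^n$ and the $\nu_i$ are independent signs equal to $-1$ with probability $\eta$. \emph{Null labels} are independent uniform signs. We use the following assumption.
\begin{description}
\item[A4] There is $a>0$ such that, for every sufficiently large fixed $K$, every fixed $\eta\in(0,1/2)$ and $N=\lceil n^{aK}\rceil$, the following holds. For every polynomial time test that sees the tuples and the labels, the difference between its acceptance probabilities under planted and null labels tends to $0$ as $n\to\infty$.
\end{description}
This is the sparse learning parity with noise assumption, also called noisy $K$-XOR. It goes back to \citet{alekhnovich}, and the known polynomial time algorithms need about $n^{K/2}$ labels. The evidence for it is reviewed by \citet{daniely} and \citet{bangachev}. It is unproved, and we use it only in the next theorem.

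We say that an estimator \emph{guarantees} an inequality if the inequality has probability at least $2/3$ for all parameter values and all admissible contaminations.

\begin{theorem}\label{thm:hard}
Assume A4, and fix $\varepsilon\in(0,1)$, $R\ge1$ and $k\ge2$.
\begin{enumerate}
\item[(i)] There are a number $J$ and families $\mathcal D_n$ of $J$-factor designs, with $N\ge q^k$ and $N\to\infty$, with the following property. For every polynomial time estimator and all large $n$, on some design in $\mathcal D_n$ the estimator does not guarantee $\err(\widehat\sigma)\le R$ under ACM$(\varepsilon N)$.
\item[(ii)] There are families $\mathcal D_n'$ of three-factor designs, with $r\to\infty$ and $N/r$ bounded in $n$, with the same property for the inequality $\err(\widehat\sigma)\le R\log(2N/r)$ under ACM$(\varepsilon r)$.
\item[(iii)] Add to the designs in (i) one uncontaminated covariate with independent standard normal values and slope $\beta$. The same property holds for the inequality $|\widehat\beta-\beta|\le R\sigma$.
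\end{enumerate}
On all the designs in (i) and (ii), exhaustive search attains the bound of Theorem \ref{thm:lower}(iii).
\end{theorem}

The proof is in Appendix \ref{app:hard}. Theorem \ref{thm:icm} applies to the designs in (i). On these designs, almost half of the cells can be contaminated at random positions with bounded effect, while a fraction $\varepsilon$ at chosen positions defeats every polynomial time estimator. Part (ii) shows that Theorem \ref{thm:two}(i) does not extend to three factors.

The number $J$ in (i) and the bound on $N/r$ in (ii) depend on $\varepsilon$, $R$ and $k$. The hard instances have normal random effects whose variances do not grow with $n$.

\section{The Remaining Variance Components}\label{sec:other}

The other components can be estimated by combining known ideas. We record what this gives, without claiming optimal rates. The proof is in Appendix \ref{app:other}.

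For the ICM, take the weighted design of Section \ref{sec:convex} with $\delta=1/4$, and let $\bar Z_j$ be the weighted version of $Z_j$. Let $Q_j$ project onto the orthogonal complement of all the other weighted columns. Put $H_j=\bar Z_j^\top Q_j\bar Z_j$, $t_j=\tr H_j$ and $d_j=t_j^2/\tr H_j^2$. Thus $d_j$ is the effective number of degrees of freedom of the $j$th component.

\begin{proposition}\label{prop:other}
(i) Under the conditions of Theorem \ref{thm:icm}, suppose that $\varepsilon\in(0,1/50]$ is known and $t_j>0$. A polynomial time estimator satisfies, with probability at least $1-\alpha$,
\[
|\widehat\sigma_j-\sigma_j|\le\frac{C\sigma_j}{\sqrt{d_j}}+C\sigma\sqrt{\frac N{t_j}}\Big(\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{\frac qN}\Big).
\]
(ii) In a two-factor design under ACM$(m)$, fix $p$ disjoint pairs of cells, such that the cells of a pair share the level of the second factor but not of the first. Let $n_u$ be the number of cells at level $u$ of the first factor, and let $\theta=\{m+(\sum_un_u^2)^{1/2}\}/p$. If $\theta\le c$, a fixed multiple of the median absolute difference within pairs estimates $(\sigma_1^2+\sigma^2)^{1/2}$ with relative error at most $C\theta$, with probability at least $1-\alpha$.
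\end{proposition}

So in a two-factor table with enough pairs, the pairs give $\sigma_1^2+\sigma^2$ and $\sigma_2^2+\sigma^2$, and Theorem \ref{thm:two} gives the third parameter.

\section{Computational aspects}\label{sec:comp}

The proofs are unchanged if $A$, $A_D$ and their calibration constants are computed with error $O(N^{-1/2})$, and $\Phi$ with error $\delta/8$. The estimators can therefore be computed in polynomial time as follows.
\begin{description}
\item[(A)] Obtain the calibration constant by averaging over $N$ simulated error vectors. This suffices because $A$ and $A_D$ are bounded.
\item[(B)] For $\widehat\sigma_I$, compute the weights by Lemma \ref{lem:weights} and the pilot by linear programming. Each value of $F$ is a second order cone program. Solve (\ref{convexscale}) by bisection within the pilot interval.
\item[(C)] For $\widehat\sigma_{\rm SD}$, each value of $D_2$ is a semidefinite program. Replace the integral in (\ref{Dscale}) by a Riemann sum with polynomially many terms. For the clean data and $s\ge\sigma e^{-h}$, A2 shows that the integrand has a Lipschitz constant polynomial in $N$ when $\|g\|_\infty\le N$. Contamination changes each term by at most $2m/M$, as it does for the integral. Since $A_D(s;z)\le2\lambda e^h\|z\|_\infty/s$ and $EA_D(1;g)\ge c_0/3$, we have an upper bound for $\widehat\sigma_{\rm SD}$. Decrease $s$ from this bound by factors $e^{-1/N}$ until the inequality in (\ref{Dscale}) holds.
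\item[(D)] For $\widetilde\sigma_{\rm SD}$, start at a power of two below $1/(2H\|y\|_\infty)$, where $\Phi>1/2$, and keep doubling $t$.
\end{description}
On the events in Theorem \ref{thm:two}, the searches in (C) and (D) stop after polynomially many steps. For $\widehat\sigma_{\rm SD}^{\,*}$, the search in (C) also stops at the lower end of the pilot interval.

\section{Conclusions}\label{sec:concl}

High breakdown estimation of the error scale in a linear mixed model does not need independent replicates. It is possible in polynomial time when the bad cells are random and $N\ge Cq\log^3N$, and also when they are adversarial and there are two additive factors with $N\ge Cq$. Under A4, no polynomial time method has a comparable guarantee against adversarial cells for general crossed designs.

The results are theoretical. The constants are far from sharp, especially in Lemma \ref{lem:frust}, and we report no numerical study. We do not know whether the logarithms in Theorems \ref{thm:icm} and \ref{thm:two}(i) can be removed. We also leave open the case of adversarial cells with exactly three factors and $N/q$ large, since in Theorem \ref{thm:hard}(ii) $r$ is a small fraction of $N$.

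\appendix

\section{Independent Contamination}\label{app:icm}

We use the Hoeffding, Efron--Stein, bounded difference and Gaussian concentration inequalities as given in \citet{blm}. We also use the following form of the contraction inequality \citep{meir}. For independent uniform signs $\epsilon_i$, a bounded set $\mathcal K$ and a bounded function $\psi$,
\begin{equation}\label{contraction}
E\sup_{v\in\mathcal K}\Big\{\psi(v)+\sum_i\epsilon_i|v_i|\Big\}\le E\sup_{v\in\mathcal K}\Big\{\psi(v)+\sum_i\epsilon_iv_i\Big\}.
\end{equation}

\begin{lemma}\label{lem:weights}
Consider a rational matrix of rank $q$, and let $\kappa\in(0,1]$. In polynomial time one can delete at most $5q/\kappa$ rows and multiply at most $2q/\kappa$ others by weights in $(0,1)$, so that all leverages become at most $\kappa$.
\end{lemma}

\begin{proof}
Rescale the matrix to have integer entries, and let $d=\lceil4/\kappa\rceil$. Given a set $E$ of rows, the algorithm of \citet{edmonds} finds either $d$ disjoint bases of their span, or a set $E'\subset E$ with $|E\setminus E'|<d(\operatorname{rank}E-\operatorname{rank}E')$. In the second case replace $E$ by $E'$ and repeat. At most $dq\le5q/\kappa$ rows are deleted in total. Keep a maximal independent set of columns.

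While some row has leverage $l>\kappa$, halve its squared weight. Its leverage becomes $l/(2-l)\ge\kappa/2$, and no other leverage decreases. The leverages sum to at most $q$, so at most $2q/\kappa$ rows are ever reweighted. Each step multiplies the determinant of the weighted Gram matrix by $1-l/2\le e^{-\kappa/2}$. After $n$ steps, one of the $d$ bases has been affected at most $n/d$ times, so the determinant is at least $2^{-n/d}\ge e^{-n\kappa/4}$. Hence $n$ is at most $4/\kappa$ times the logarithm of the initial determinant.
\end{proof}

\begin{lemma}\label{lem:small}
For each $\gamma\in(0,1)$ there is $c(\gamma)>0$ with the following property. Let $n\le M$, let $U\subset\R^n$ be a subspace, and let $g\sim N(0,I_n)$. With probability at least $1-e^{-M}$, every $v\in U$ has fewer than $\dim U+\gamma M$ coordinates with $|g_i-v_i|\le c(\gamma)$.
\end{lemma}

\begin{proof}
Fix a set $T$ of at least $\dim U+\gamma M$ coordinates. The squared distance from $g_T$ to the restriction of $U$ to $T$ is chi-square with at least $\gamma M$ degrees of freedom. If $ec^2<\gamma$, it is at most $c^2M$ with probability at most $(ec^2/\gamma)^{\gamma M/2}$. Sum over at most $2^M$ sets and take $c$ small.
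\end{proof}

In the rest of this appendix we assume the conditions of Theorem \ref{thm:icm}. By enlarging its constant, we may take $N$ as large, and $\kappa\log^3N$ as small, as we need. By equivariance we take $\sigma=1$ and $z=u+o$, where $u_i=\omega_ig_i$ and $o$ now denotes the weighted contamination. We enlarge $S$ so that each cell belongs to it with probability exactly $\varepsilon$. Apply Lemma \ref{lem:small} with $\gamma=\delta/8$ to the cells of weight $1$. Together with concentration of $\|u\|_1$, it shows that, with probability as close to $1$ as we need,
\begin{equation}\label{good}
\|u\|_1\le M,\qquad \max_{v\in V}\#\{i:|u_i-v_i|\le c_1\}\le3\delta M/8,
\end{equation}
where $c_1$ depends only on $\delta$.

Let $S'$ be an independent copy of $S$ and put $\xi=1_S-1_{S'}$. Use Jensen's inequality, and then (\ref{contraction}) conditionally on the $|\xi_i|$. For bounded $\mathcal K\subset V$ and $\psi$ that do not depend on $S$, this gives
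\begin{equation}\label{sym}
E\sup_{\mathcal K}\{\|v_S\|_1-\varepsilon\|v\|_1+\psi(v)\}\le E\sup_{\mathcal K}\{\langle P\xi,v\rangle+\psi(v)\}.
\end{equation}
Since $\sum_jP_{ij}^2=P_{ii}\le\kappa$, we also have
\begin{equation}\label{Pxi}
\Pr(\|P\xi\|_\infty>t)\le2Me^{-t^2/(2\kappa)},\qquad E\|P\xi\|_2^2\le2\varepsilon\kappa M .
\end{equation}

\begin{lemma}\label{lem:pilot1}
With probability at least $1-\alpha/4$ we have $c_1\le\widetilde\sigma_I\le6/\delta^2$.
\end{lemma}

\begin{proof}
Apply (\ref{sym}) to the $\ell_1$ unit ball of $V$, with $\psi=0$. By (\ref{Pxi}) the right side is at most $C\sqrt{\kappa\log N}$. By Markov's inequality we may thus assume that $\|v_S\|_1\le(1/2-\delta/2)\|v\|_1$ for all $v\in V$. We may also assume (\ref{good}) and $|S|\le(1/2-3\delta/4)M$.

Let $v$ be the fit. Its optimality and the triangle inequality give
\[
\|o\|_1+\delta\|v\|_1\le\|o-v\|_1\le\|o\|_1+2\|u\|_1 .
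\]
Hence $\|u-v\|_1\le3M/\delta$, and at most $|S|+\delta M/2<M/2$ absolute residuals exceed $6/\delta^2$. By (\ref{good}), at most $|S|+3\delta M/8<M/2$ of them are at most $c_1$.
\end{proof}

\begin{lemma}\label{lem:stable}
Fix $s\in[1/2,4]$ and suppose that $\varepsilon\le c$. With probability at least $1-\alpha/16$, every $o$ supported on $S$ satisfies
\[
0\le F(u,s)+\|o\|_1-F(u+o,s)\le C(\varepsilon M+1).
\]
\end{lemma}

\begin{proof}
Write $\rho(x)=\sqrt{s^2+x^2}$. The first inequality holds because $\rho$ is $1$-Lipschitz. Let $e$ be the vector of residuals at the minimum that defines $F(u,s)$. Put $T=4\sqrt{\log N}$ and $\mu=\rho''(2T)$, so that $\mu\ge c(\log N)^{-3/2}$.

We first bound $\|e\|_\infty$. Let $\bar\rho$ be the $C^2$ function equal to $\rho$ on $[-T,T]$, with $\bar\rho''=\rho''(T)$ outside. Then $\mu\le\bar\rho''\le2$. The minimizer $\bar v(u)$ of $\sum\bar\rho(u_i-v_i)$ over $V$ is an odd function of $u$. Its Jacobian is $U(U^\top\Lambda U)^{-1}U^\top\Lambda$, where $U$ is an orthonormal basis of $V$ and $\Lambda$ is diagonal with entries $\bar\rho''(u_i-\bar v_i)$. Since $\Lambda^2\preceq2\Lambda$, each row of the Jacobian has squared norm at most $2\kappa/\mu\le1$. Thus $u_i$ and $\bar v_i$ are centered $1$-Lipschitz functions of $g$. With probability at least $1-4/N$, all of them lie in $(-T/2,T/2)$. Then $\bar v$ also satisfies the first order conditions for $\rho$, and so $\|e\|_\infty\le T$.

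Condition on a value of $g$ with $\|e\|_\infty\le T$ and $\|u\|_1\le M$. Then $F(u,s)\le5M$. For $v\in V$ put $B(v)=\sum_i\rho(e_i-v_i)-F(u,s)$. Since $\rho'(e)\perp V$, we may add $\sum_i\rho'(e_i)v_i$ to this expression. Using $\rho''\ge\mu$ on $[-2T,2T]$ and convexity, and also $|v_i|\le\rho(e_i-v_i)+\rho(e_i)$, we obtain
\begin{equation}\label{curv}
B(v)\ge\frac\mu2\sum_i\min(v_i^2,T|v_i|),\qquad\|v\|_1\le B(v)+10M .
\end{equation}
For $i\in S$ we have $\rho(e_i+o_i-v_i)\ge|o_i|+\rho(e_i-v_i)-s-2|e_i|-2|v_i|$. Therefore
\begin{equation}\label{cost}
F(u,s)+\|o\|_1-F(u+o,s)\le\sum_{i\in S}(s+2|e_i|)+\sup_{v\in V}\{2\|v_S\|_1-B(v)\}.
\end{equation}
The first term has expectation at most $3\varepsilon F(u,s)\le15\varepsilon M$.

For the second term let $\mathcal K=\{v\in V:B(v)\le M\}$, on which $\|v\|_1\le11M$. Let $\Gamma=\sup_{\mathcal K}\{2\|v_S\|_1-B(v)/2\}$. By (\ref{sym}),
\[
E\Gamma\le22\varepsilon M+E\sup_{\mathcal K}\{2\langle P\xi,v\rangle-B(v)/2\}.
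\]
The last supremum never exceeds $22M$, because $\langle P\xi,v\rangle=\langle\xi,v\rangle$. If $\|P\xi\|_\infty\le\mu T/8$, we may use (\ref{curv}) and maximize over each coordinate separately, which bounds the supremum by $4\|P\xi\|_2^2/\mu$. Since $\mu T\ge c/\log N$ and $\kappa\log^3N$ is small, (\ref{Pxi}) gives
\[
E\Gamma\le22\varepsilon M+8\varepsilon\kappa M/\mu+44M^2\exp\{-\mu^2T^2/(128\kappa)\}\le30\varepsilon M+1 .
\]
By Markov's inequality we may assume that $\Gamma$ and the first term of (\ref{cost}) are both at most $C(\varepsilon M+1)$, which is less than $M/2$. Then $2\|v_S\|_1<B(v)$ whenever $B(v)=M$. As $B(tv)\ge tB(v)$ for $t\ge1$, the same inequality holds everywhere outside $\mathcal K$. So the supremum in (\ref{cost}) is at most $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:icm}]
The function $F(u,\cdot)$ is smooth and convex on $(0,\infty)$. With $e$ the residual vector at $s$, differentiating a partial minimum twice gives
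\[
\partial_s^2F(u,s)=\min_{v\in V}\sum_i\frac{(e_i-sv_i)^2}{(s^2+e_i^2)^{3/2}} .
\]
Suppose that (\ref{good}) holds and $s\le4$. Then $\|e\|_1\le5M$, so at most $M/4$ of the $|e_i|$ exceed $20$. Also $e-sv\in u+V$, so at most $M/4$ of the $|e_i-sv_i|$ are at most $c_1$. Hence $\partial_s^2F\ge cM$. Since $A(s;u)=M^{-1}\int_1^2\partial_sF(u,ts)\,dt$, the function $a(s)=EA(s;u)$ satisfies
\begin{equation}\label{slope}
a(s')-a(s)\ge c(s'-s),\qquad1/2\le s<s'\le2 .
\end{equation}

Let $\eta=\varepsilon+N^{-1/2}$ and $s_\pm=1\pm C'\eta$. Suppose first that $\eta$ is so small that $C'\eta\le1/2$ and Lemma \ref{lem:stable} applies. Use that lemma at $s_\pm$ and $2s_\pm$. The term $\|o\|_1$ cancels, so $|A(s_\pm;z)-A(s_\pm;u)|\le C\eta$. Moreover $F(u,s)$ is a $\sqrt M$-Lipschitz function of $g$, so $A(s_\pm;u)$ has variance at most $C/M$. Thus $|A(s_\pm;z)-a(s_\pm)|\le C\eta$ with probability at least $1-\alpha/2$, where $C$ does not depend on $C'$. For large $C'$, (\ref{slope}) gives $A(s_-;z)<b<A(s_+;z)$, and so (\ref{convexscale}) lies in $[s_-,s_+]$.

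Take $K_\delta\ge\max(1/c_1,6/\delta^2)$. By Lemma \ref{lem:pilot1} the pilot interval contains $1$, so projecting onto it cannot increase the error. If $\eta$ is not small, the same lemma gives $\err(\widehat\sigma_I)\le2\log K_\delta\le C\eta$.
\end{proof}

\section{Two Factors and Lower Bounds}\label{app:two}

\begin{lemma}\label{lem:calib}
Assume A1--A3, and put $\eta=2m/M+2/(\alpha\sqrt M)$. Suppose that $\eta<c_0/12$. With probability at least $1-\alpha$, every $z$ that differs from an element of $\sigma g+V$ in at most $m$ coordinates gives $\err(\widehat\sigma_D)\le6h\eta/c_0$.
\end{lemma}

\begin{proof}
Take $\sigma=1$. Let $f(t)=ED(e^tg)$ and
\[
a(x)=EA_D(e^{-x};g)=\frac1{3h}\int_{x-2h}^{x+h}f(t)\,dt .
\]
By A1 and A2, $f(t)\le2\lambda e^t=(c_0/2)e^{t+h}$. By A3, $f(t)\ge c_0$ for $t\ge0$. Hence $a'(x)\ge c_0/(6h)$ for $|x|\le h$. For $x\le-h$,
\[
a(x)\le a(-h)+\frac1{3h}\int_{-\infty}^{-3h}f(t)\,dt\le a(0)-\frac{c_0}{12}.
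\]
By A2 and the Efron--Stein inequality, $D(e^tg)$ has standard deviation at most $2M^{-1/2}\min(1,\lambda e^t)$. Therefore
\[
E\sup_{x\le h}|A_D(e^{-x};g)-a(x)|\le\frac{2}{3h\sqrt M}\int_{-\infty}^{2h}\min(1,\lambda e^t)\,dt
=\frac{2(1+\log\lambda+2h)}{3h\sqrt M}\le\frac2{\sqrt M}.
\]
Contamination changes $A_D$ by at most $2m/M$. So, with probability at least $1-\alpha$, we have $|A_D(e^{-x};z)-a(x)|\le\eta$ for all $x\le h$. Then $A_D(e^{-x};z)<a(0)$ for all $x<-6h\eta/c_0$, and $A_D(e^{-x};z)\ge a(0)$ at $x=6h\eta/c_0$.
\end{proof}

\begin{lemma}\label{lem:frust}
The function $D_2$ satisfies A1--A3 with $\lambda=\sqrt{2N/r}$ and an absolute constant $c_0$.
\end{lemma}

\begin{proof}
The matrix of ones gives $D_2(0)=0$. Adding an element of $V$ to $z$ is compensated by replacing $G_{uv}$ with $e^{\ii\pi_u}G_{uv}e^{-\ii\pi_v}$. This proves A1. Condition A2 follows from $|G_{uv}|\le1$ and $|e^{\ii x}-e^{\ii x'}|\le\min(2,|x-x'|)$.

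For A3, let $\varphi_e=t\sqrt{\ell_e}\,g_e$ with $t\ge1$, and let $Q=44^{12}$. Suppose that $D_2(tg)\le1/(288Q^2)$. Let $G$ be optimal and let $d_e$ be the term of edge $e$ in (\ref{sdp}). Draw a circular complex normal vector $x$ with $Ex_u\bar x_v=G_{uv}$. Then $E|x_{e^+}-e^{\ii\varphi_e}x_{e^-}|^2=2d_e$. Call $e$ good if
\[
|x_{e^+}|^2\ge\frac1{24}\qquad\text{and}\qquad|x_{e^+}-e^{\ii\varphi_e}x_{e^-}|^2\le\frac{1}{24}\cdot\frac4{Q^2}.
\]
An edge fails to be good with probability at most $1/24+12Q^2d_e$. So for some $x$ at least $11M/12$ edges are good. On a good edge, $\varphi_e$ is within $\arcsin(2/Q)\le\pi/Q$ of $\arg x_{e^+}-\arg x_{e^-}$, modulo $2\pi$. In each connected component, rotate the arguments so that one prescribed vertex has argument $0$. Then round them to multiples $\vartheta_u$ of $2\pi/Q$. On every good edge, $\varphi_e$ is now within $3\pi/Q$ of $\vartheta_{e^+}-\vartheta_{e^-}$.

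The graph has at least $r/2\ge M/6$ independent cycles, so there are at most $Q^{5M/6}$ possible vectors $\vartheta$. Modulo $2\pi$, the $\varphi_e$ are independent with densities at most $1/(2\pi)+1/\sqrt{2\pi}$. For a fixed $\vartheta$, each edge therefore meets the last condition with probability at most $11/Q$. Hence
\[
\Pr\{D_2(tg)\le1/(288Q^2)\}\le Q^{5M/6}\,2^M(11/Q)^{11M/12}\le(22\,Q^{-1/12})^M\le1/2 .
\]
We may take $c_0=1/(576Q^2)$.
\end{proof}

\begin{lemma}\label{lem:pilot2}
Under the conditions of Theorem \ref{thm:two}(ii), with probability at least $1-\alpha/2$ we have $1/2\le\widetilde\sigma_{\rm SD}/\sigma\le2H/\sqrt\delta$.
\end{lemma}

\begin{proof}
By invariance, take $y_i=\sigma g_i$ for $i\notin S$. We have $\sum p_j=1-1/H$. Also $\sum p_j\cos(jx)\ge-1/H$, because the Fej\'er kernel is nonnegative. Choose for $G$ the matrix of ones. If $\|g\|^2\le2N$, then
\[
\Phi(t)\ge1-\frac mN-\frac1H-H^2t^2\sigma^2\ge\frac12+\frac\delta4\qquad\text{whenever }t\sigma\le\frac{\sqrt\delta}{2H}.
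\]

Now fix the power of two $t$ with $s=t\sigma\in[1,2)$. The complex Grothendieck inequality \citep{haagerup} states that the maximum of $\re\sum a_{uv}\langle x_u,x_v'\rangle$ over unit vectors is at most twice its maximum over complex numbers of modulus one. Apply it to the clean cells, separately for each $j$. We get $\Phi(t)\le m/N+2\Gamma$, where
\[
\Gamma=\sup_x\frac1N\sum_{i=1}^N|f_i(x)|,\qquad f_i(x)=\sum_jp_j\re\Big(e^{-\ii jsg_i}x^{j}_{i^+}\overline{x^{j}_{i^-}}\Big),
\]
and all the $x_u^j$ have modulus one. Note that $\Gamma$ does not depend on $S$. For fixed $x$,
\[
Ef_i(x)^2\le\sum_{j,l}p_jp_le^{-(j-l)^2/2}\le6/H .
\]
By symmetrization and (\ref{contraction}),
\[
E\Gamma\le\sqrt{6/H}+\frac2N\sum_jp_j\,E\sup_{x^j}\sum_i\epsilon_i\re\Big(e^{-\ii jsg_i}x^{j}_{i^+}\overline{x^{j}_{i^-}}\Big).
\]
The inner sum is real-linear in the variables of each factor. Its supremum is therefore at most its maximum over $x_u^j\in\{\pm1\pm\ii\}$. There are at most $2q$ levels, so there are at most $4^{2q}$ such points, and each summand is bounded by $2$. The maximal inequality for sub-Gaussian variables gives $E\Gamma\le\sqrt{6/H}+10\sqrt{q/N}$, which is at most $\delta/4$ when $N\ge6400q/\delta^2$. By the bounded difference inequality, $\Gamma\le3\delta/8$ with probability at least $1-e^{-\delta^2N/32}$. Then $\Phi(t)\le1/2-\delta/4$, and the lemma follows.
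\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Part (i) follows from Lemmas \ref{lem:calib} and \ref{lem:frust}, since $M\ge r/2$ and $h\le C\log(2N/r)$. In part (ii) we have $r\ge N/2$. Take $K_\delta\ge2H/\sqrt\delta$, so that the pilot interval contains $\sigma$ by Lemma \ref{lem:pilot2}. If $m+\sqrt r\le cr$, use part (i) with $\alpha/2$. Otherwise use $\err(\widehat\sigma_{\rm SD}^{\,*})\le2\log K_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The total variation distance between $N(0,I_n)$ and $N(0,e^{2d}I_n)$ is at most $d\sqrt n$. If two admissible laws of $y$, with $\sigma=1$ and $\sigma=e^d$, are within $1/5$ in total variation, then under one of them $\err(\widehat\sigma)\ge d/2$ with probability at least $2/5$.

(i) If $\varepsilon\le N^{-1/2}$, take $d=N^{-1/2}/5$ and no contamination. Otherwise take $d=\varepsilon$. The two error laws $F_1$ and $F_2$ are then within $\varepsilon/(1-\varepsilon)$ of each other. So there are laws $G_1,G_2$ with $(1-\varepsilon)F_1+\varepsilon G_1=(1-\varepsilon)F_2+\varepsilon G_2$. Replace the errors on $S$ by draws from $G_1$ or $G_2$. For $\varepsilon=1/2$ this works for every $d$.

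(ii) Let $d=c(m+\sqrt r)/r$. We can couple standard normal vectors $g$ and $g'$ so that, with probability at least $9/10$, the vector $\Pi(g-e^dg')$ has at most $m$ nonzero coordinates. If $m\le\sqrt r$, use a maximal coupling of $\Pi g$ and $e^d\Pi g'$. If $m>\sqrt r$, couple each coordinate maximally; the expected number of disagreements is at most $3rd\le m/10$. On this event, change one cell on each path where the two vectors disagree. This gives an admissible $o$ with $g+o-e^dg'\in\ker\Pi\subset W$. Now add independent random effects with $\sigma_1=\sigma_2\to\infty$. A shift in $W$ then has a vanishing effect in total variation, so the two laws of $y$ are eventually within $1/5$.

For any $d$, the vector $g-e^dg'$ is congruent modulo $W$ to a vector supported on $r$ cells. If $m\ge r/2$, share these cells between the two contaminations and argue in the same way.

(iii) Take $z=y$ and $V=W$ if $r\ge N/3$. For two factors take $z=\Pi y$ and $V=\Pi W$. In both cases $V\subset\R^M$ with $\dim V\le2M/3$ and $M\ge r$. The function
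\[
D_0(z)=\inf_{v\in V}\frac1M\sum_i\min(1,|z_i-v_i|)
\]
can be computed by searching over the set of truncated terms. It satisfies A1 and A2 with $\lambda=1$, and it satisfies A3 by Lemma \ref{lem:small} with $\gamma=1/6$. Apply Lemma \ref{lem:calib}.
\end{proof}

\section{Three or More Factors}\label{app:hard}

We build responses that look like normal errors of scale about $1$. In the planted case they are a sum of factor effects, much smaller errors, and a few outliers. The following lemma makes the factor effects exactly normal.

\begin{lemma}\label{lem:absorb}
Let $Z=(Z_1,\dots,Z_J)$ be a $J$-factor design with $N$ cells. Let $\zeta^0$ be random with $E|\zeta^0_u|\le C_0$ for every level $u$, and let $\zeta\sim N(0,\tau^2I)$ be independent of $\zeta^0$ and of a given collection of other variables. Then there is $\zeta'\sim N(0,\tau^2I)$, independent of the same variables, such that $Z(\zeta+\zeta^0)$ and $Z\zeta'$ differ in at most $NJC_0/\tau$ cells on average.
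\end{lemma}

\begin{proof}
Condition on $\zeta^0$ and the other variables. For each $u$ independently, couple $\zeta_u+\zeta_u^0$ maximally with $\zeta_u'\sim N(0,\tau^2)$. They differ with probability at most $|\zeta_u^0|/\tau$. The conditional law of $\zeta'$ is always the same, and each cell involves $J$ levels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
\emph{Constants.} Put $\gamma=\varepsilon/800$. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. By the local central limit theorem, fix $T$ such that $\sqrt{3/T}\sum_{t\le T}U_t$ is within $\gamma$ of $N(0,1)$ in total variation. For a large integer $B$ put
\[
L=TB,\qquad\eta=\gamma/L,\qquad\sigma_-=2^{-B/2},\qquad\sigma_+=(1+\sigma_-^2)^{1/2}.
\]
Take $K$ large enough for A4 and such that $d=\lfloor aK/(2k)\rfloor$ satisfies $2\exp\{-d^2/(2K)\}\le\eta$. We may assume $a\le1$, so $1\le d<K$. This is possible with $K=O(\log B)$ as $B\to\infty$. We can therefore fix $B$ so large that
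\begin{equation}\label{constants}
\sqrt{3T}\,2^{-B/2}\le\gamma,\qquad\log(\sigma_+/\sigma_-)>2R\log 2^{K+2},\qquad R\sigma_-<\gamma/2 .
\end{equation}
None of these constants depends on $n$.

\emph{Design and responses.} Let $N=\lceil n^{aK}\rceil$, with one cell for each tuple $I_i$. There is one factor for each set of $d$ positions in $\{1,\dots,K\}$, and the level of cell $i$ is the restriction of $I_i$ to these positions. Thus $J\le2^K$ and $q\le2^Kn^d$, so $N\ge q^k$ and $r\ge N/2$ for large $n$. Let $\mathcal D_n$ be the family of all designs obtained in this way.

Take $L$ label vectors $\chi^{tl}$, for $t\le T$ and $l\le B$, on the same tuples. They are either all null, or all planted with independent secrets and noise. By A4 these two cases cannot be distinguished in polynomial time. Indeed, one can pass from one case to the other by changing one vector at a time, and the other $L-1$ vectors can be simulated. Define
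\[
Y_i=\sqrt{3/T}\sum_{t\le T}\sum_{l\le B}2^{-l}\chi^{tl}_i+\sigma_-g_i ,
\]
with $g$ standard normal and independent of everything else.

With null labels, the $Y_i$ are independent of the design and have a common law $F_0$, a finite normal mixture. The sum $\sum_{l\le B}2^{-l}\chi_i^{tl}$ is within $2^{-B}$ of a uniform variable on $[-1,1]$. By (\ref{constants}), $F_0$ is within $2\gamma$ of $N(0,\sigma_+^2)$ in total variation. Coupling each cell gives
\begin{equation}\label{null}
Y=\sigma_+g'+o,\qquad E\,\#\{i:o_i\ne0\}\le2\gamma N,
\end{equation}
where $g'$ is standard normal and independent of the design.

Consider now a planted label vector with secret $s$. A product of $K$ signs is determined by their sum, and the sum takes at most $d+1$ values in $[-d,d]$. So a polynomial of degree at most $d$ in the sum equals the product whenever the sum lies in $[-d,d]$. Expand this polynomial in the signs $s_j$, $j\in I_i$. Each monomial involves at most $d$ positions, and so, given $s$, it depends only on the level of cell $i$ in one factor. By Hoeffding's inequality the polynomial differs from $\chi_i$ with probability at most $\eta+2\exp\{-d^2/(2K)\}\le2\eta$. Combining the $L$ label vectors gives
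\begin{equation}\label{planted}
Y=Z\zeta^0+\sigma_-g+o,\qquad E\,\#\{i:o_i\ne0\}\le2\gamma N,
\end{equation}
where the entries of $\zeta^0$ are bounded independently of $n$.

\emph{Part (i).} Give the estimator $y=Y+Z\zeta$, where $\zeta\sim N(0,\tau^2I)$ and $\tau$ is a large constant. By (\ref{null}), (\ref{planted}) and Lemma \ref{lem:absorb}, $y$ differs from a sample of model (\ref{model}) in at most $3\gamma N$ cells on average. This sample has $\sigma=\sigma_+$ for null labels and $\sigma=\sigma_-$ for planted labels. By Markov's inequality, $y$ coincides with probability at least $0.99$ with a sample that is admissible under ACM$(\varepsilon N)$.

Suppose that, for infinitely many $n$, the estimator guarantees $\err(\widehat\sigma)\le R$ on every design in $\mathcal D_n$. By (\ref{constants}), the test $\widehat\sigma^2<\sigma_-\sigma_+$ then accepts planted labels with probability at least $2/3-0.01$, and null labels with probability at most $1/3+0.01$. The data can be generated to any polynomial precision, and $\log(2+\|y\|/\sigma_\pm)=O(\log N)$ with probability tending to $1$. So the test can be run in polynomial time, which contradicts A4.

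\emph{Part (ii).} Replace cell $i$ by $J$ cells $(i,1),\dots,(i,J)$. The levels of the first new factor are all the levels of the $J$ old factors, and cell $(i,j)$ receives the level of $i$ in old factor $j$. Create further levels $v_{i0},\dots,v_{iJ}$, where $v_{i0}$ and $v_{iJ}$ do not depend on $i$ and the others are private to $i$. Those with even second index form the second factor, and those with odd second index form the third. Cell $(i,j)$ receives $v_{i,j-1}$ and $v_{ij}$. This is a three-factor design $Z'$ with $JN$ cells. Let $\mathcal D_n'$ be the family of these designs.

Let $(\Pi'y)_i=\sum_j(-1)^{j-1}y_{ij}$. The columns of the private levels form a basis of $\ker\Pi'$, and $\Pi'$ maps the span of $Z'$ onto $W$. Hence the new design has the same $r$, and its factor $\log(2JN/r)$ is at most $\log2^{K+2}$. The exhaustive estimator can be applied to $\Pi'y/\sqrt J$, which proves the last statement of the theorem.

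Let $\iota Y$ have the value $Y_i$ in cell $(i,1)$ and $0$ elsewhere, and give the estimator $y=\iota Y+Z'\zeta$ with $\zeta\sim N(0,\tau^2I)$. Write (\ref{null}) and (\ref{planted}) in the common form $Y=Z\zeta^0+\sigma g+o$. Choose a standard normal $\bar g\in\R^{JN}$, independent of the design, with $\Pi'\bar g=\sqrt J\,g$. Let $w$ be the vector of first-factor effects obtained from $\zeta^0$ by multiplying the effects of old factor $j$ by $(-1)^{j-1}$. Then
\[
\iota(Y-o)-w-\sigma\bar g/\sqrt J\in\ker\Pi'.
\]
The coefficients of this vector on the private levels are partial alternating sums of at most $J$ of its entries. Their expected absolute values are therefore bounded independently of $n$. By Lemma \ref{lem:absorb}, for a large constant $\tau$, the vector $y$ differs from a three-factor sample with error scale $\sigma/\sqrt J$ in at most $3\gamma N\le6\gamma r$ cells on average. By (\ref{constants}), the argument of part (i) applies to the test $J\widehat\sigma^2<\sigma_-\sigma_+$.

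\emph{Part (iii).} Draw the covariate $x$. For each cell, obtain $Y_i'$ from $Y_i$ by the maximal coupling of $F_0$ with its translate by $-\gamma x_i$. Rejection sampling does this in constant expected time per cell, since $F_0$ has an explicit density. Each $Y_i$ has law $F_0$ for both kinds of labels, so $\Pr(Y_i'\ne Y_i)\le4\gamma+\gamma E|x_i|\le5\gamma$.

With null labels, $(x,Y+Z\zeta)$ and $(x,Y'+\gamma x+Z\zeta)$ have the same law given the design. By A4 they therefore cannot be distinguished with planted labels either. In the planted case they are samples with $\sigma=\sigma_-$, with slopes $0$ and $\gamma$, and with at most $8\gamma N$ contaminated cells on average. A guarantee $|\widehat\beta-\beta|\le R\sigma_-<\gamma/2$ would distinguish them, as in part (i).
\end{proof}

\section{The Remaining Variance Components}\label{app:other}

\begin{proof}[Proof of Proposition \ref{prop:other}]
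(i) We use the spectrally constrained reweighting of \citet{chen}. Write $z=w+u+o$ with $w\in V$ and $u_i=\sigma\omega_ig_i$. Products and square roots of vectors are taken coordinatewise. Put $\theta=8\varepsilon+2\kappa\log N\le1/6$ and
\[
\mathcal A=\Big\{a\in[0,1]^M:P\operatorname{diag}(a)P\preceq\theta P,\ \sum_ia_i\le\theta M\Big\}.
\]
The matrix Chernoff bound \citep{tropp} shows that $1_S$ violates the first constraint with probability at most $q(e\varepsilon/\theta)^{\theta/\kappa}\le1/N$. The scalar bound gives the same for the second. So we may assume that $1_S\in\mathcal A$.

Start at $w_0=0$. Given $w_t$, put $e=z-w_t$, choose $a\in\mathcal A$ to minimize $\sum(1-a_i)e_i^2$, and set $w_{t+1}=w_t+P((1-a)e)$. With $v=w-w_t+u$,
\[
w-w_{t+1}=-Pu+P(1_Sv)+P(a1_{S^c}v)-P((1-a)1_Se).
\]
Let $\Gamma=\max_{a'\in\mathcal A}\|\sqrt{a'}u\|$. For $a'\in\mathcal A$ and any vector $x$ we have $\|P(a'x)\|\le\sqrt\theta\|\sqrt{a'}x\|$, and also $\|\sqrt{a'}v\|\le\sqrt\theta\|w-w_t\|+\Gamma$. Comparing $a$ with $1_S$ gives $\sum_S(1-a_i)e_i^2\le\sum_{S^c}a_iv_i^2$. Hence
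\[
\|w-w_{t+1}\|\le\tfrac12\|w-w_t\|+\|Pu\|+3\sqrt\theta\,\Gamma .
\]
Now $E\|Pu\|^2\le\sigma^2q$. Also $\Gamma^2/\sigma^2\le\theta Ml+\sum_i(g_i^2-l)_+$ with $l=4\log(1/\theta)$, so $E\Gamma^2\le C\sigma^2M\theta\log(1/\theta)$. Finally $\|w\|\le2\|w_{S^c}\|\le2(\|z\|+\|u\|)$. Stop after $\lceil\log_2(N+\|z\|/\widetilde\sigma_I)\rceil$ steps. Since $\kappa\log^3N\le1$, the result satisfies, with probability at least $1-\alpha/2$,
\[
\|\widehat w-w\|\le C\sigma\big(\sqrt q+\varepsilon\sqrt{N\log(1/\varepsilon)}\big).
\]
Put $\widehat\sigma_j=\|Q_j\widehat w\|/\sqrt{t_j}$. The variable $\|Q_jw\|^2/t_j=\zeta_j^\top H_j\zeta_j/t_j$ has mean $\sigma_j^2$ and variance $2\sigma_j^4/d_j$. Chebyshev's inequality and the triangle inequality give the result.

(ii) The clean differences have law $N(0,2(\sigma_1^2+\sigma^2))$. Two of them are independent unless their pairs share a level of the first factor. At a fixed point, the empirical distribution function of their absolute values therefore has variance at most $\sum_un_u^2/p^2$. Contamination changes it by at most $m/p$. Apply Chebyshev's inequality at $1\pm C\theta$ times the population median.
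\end{proof}

\end{document}
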